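# A SHARP THRESHOLD FOR THE DISCRETE DUAL PROBLEM OF GOAL-ORIENTED ERROR ESTIMATION NEAR THE BANG-BANG LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented error estimators for control-constrained optimization take their weights from a dual problem posed on the inactive cells of the computed control. We ask whether this problem approximates its continuous counterpart when the mesh size $h$ and the regularization parameter $\alpha$ tend to zero together. We treat interior control of the Poisson equation on a convex polygon, with linear states and cellwise constant controls on quasi-uniform meshes. The desired state carries a random perturbation with a complete set of modes, which may be arbitrarily small and smooth, and the switching curve is assumed regular. For a linear quantity of interest that detects this curve, the error in the dual state tends to zero in probability if and only if $\alpha/h^2\to\infty$. If $\alpha/h^2\to0$, the inactive cells converge in law to a finite determinantal point process that does not depend on the meshes. If $\alpha/|K|\to\lambda>0$ uniformly over the cells $K$, an independent Poisson process is superimposed.

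**Key words.** optimal control, quantity of interest, finite element method, bang-bang control, determinantal point process

**AMS subject classifications.** 65N30, 49K40, 65K10, 60G55

## 1. Introduction

This paper examines the auxiliary problem that Vexler and Wollner [21] introduced to estimate the error in a quantity of interest under control constraints. That problem is linear-quadratic, and its control lives where the constraints of the original problem are inactive. Its discrete solution supplies the weights of the estimator, so the method presupposes that this solution resembles the continuous one.

The construction extends [2] and is related to the sensitivity analysis in [11]. In these articles the regularization is fixed. For small or vanishing $\alpha$, a priori estimates for the primal solution are given in [3, 5, 6], and a posteriori estimates in norms in [9, 10]. In [4, 22] the continuous bang-bang problem is differentiated, and the derivative is a measure on the switching curve. None of these results says whether the discrete dual problem approaches that derivative.

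The question is natural, since both examples in [21] use $\alpha=10^{-4}$. The continuous inactive set is a layer of width proportional to $\alpha$, which suggests that one needs $h\ll\alpha$. This condition is sufficient, and for particular data it cannot be relaxed (section 5). For typical data the threshold is different.

We consider the problem

$$\text{Minimize }\ \tfrac12\|u-d\|^2+\tfrac\alpha2\|q\|^2\quad\text{subject to}\quad-\Delta u=q\ \text{ in }\Omega,\quad u|_{\partial\Omega}=0,\quad q_-\le q\le q_+ . \tag{1.1}$$

The control acts on an interior subdomain of a convex polygon, and the quantity of interest is linear. We assume that $d$ is random with a regular switching curve (Assumption 1) and that the meshes are quasi-uniform (Assumption 2). As $h,\alpha\to0$ we prove the following.

- If $\alpha/h^2\to\infty$, the error in the dual state tends to zero in probability (Theorem 4.3). The layer may thus be much thinner than a cell.
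- If $\alpha/h^2$ is bounded, the number of inactive cells is bounded in probability. The error in the dual state then stays away from zero, unless the quantity of interest does not detect the switching curve (Theorem 4.5).
- If $\alpha/|K|\to\lambda\ge0$ uniformly over the cells, the inactive cells and the dual state have an explicit limit law (Theorem 4.6).

The meshes are deterministic and need no structure beyond what is stated. We know of no earlier result on this threshold or on these limit laws for a finite element method.

Several ideas come from elsewhere. Counting points near a randomly moved curve by second moments goes back to [15], and a Poisson law for lattice points in a random strip is proved in [17]. In those works the curve is prescribed, whereas here it reacts to the cells that it meets. We control this feedback by a Lipschitz truncation in the manner of [1]. Determinants weight the interpolated observations in regression quantiles [16]. Interpolation at points drawn from a determinantal process is known to equal a regularized fit on average [8, 18]. We argue in the opposite direction, obtaining such identities from the weak continuity of Jacobians and deducing the law from them.

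Section 2 states the continuous problems and section 3 their discretization. Section 4 contains the three theorems. Section 5 gives a modified dual problem that converges without randomization, and an example.

## 2. Optimization problem

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $\omega$ a polygon with $\bar\omega\subset\Omega$. Controls are defined on $\omega$ and extended by zero. The bounds $q_-<q_+$ are finite, and $\bar q=\max|q_\pm|$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the trace norm of operators on this space.

Let $S$ be the solution operator of the state equation. There is $s>2$ such that $S:L^p\to W^{2,p}$ is bounded for $1<p\le s$ [12]. We put $Y=L^s(\Omega)$ and $W=W^{1,\infty}(\Omega)$.

For $d\in Y$ and $\alpha\ge0$, problem (1.1) has a unique solution $(q_\alpha,u_\alpha)$. Set $r_\alpha=d-u_\alpha$ and $z_\alpha=Sr_\alpha$, which is the negative of the adjoint state in [21]. Optimality means

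$$q_\alpha=\max(q_-,\min(z_\alpha/\alpha,q_+)). \tag{2.1}$$

For $\alpha=0$ this is read as $q_0=q_\pm$ where $\pm z_0>0$. By monotonicity of (2.1), $u_\alpha$ and $r_\alpha$ are nonexpansive functions of $d$ in $L^2$.

If $d_n\to d$ in $Y$ and $\alpha_n\to0$, the states converge to $u_0$ in $Y$ and the adjoint states to $z_0$ in $W$. Indeed, by compactness of $S$, every weak* limit of the controls is optimal for $\alpha=0$.

Define the Green function $g_x$ by $(g_x,r)=(Sr)(x)$. The map $x\mapsto g_x$ is continuous from $\bar\omega$ into $Y$, and the $g_x$ are linearly independent. For a finite measure $\nu$ on $\bar\omega$ we write

$$S\nu=\int g_x\,\mathrm d\nu,\qquad T[\nu]=\int g_x\otimes g_x\,\mathrm d\nu .$$

Weak convergence of measures implies convergence of $S\nu$ in $Y$ and of $T[\nu]$ in trace norm.

We call $z\in C^1(\bar\Omega)$ *regular* if $\nabla z\ne0$ on $\Gamma=\{x\in\bar\omega:z(x)=0\}$, and if $\Gamma$ avoids the vertices of $\omega$ and meets its sides transversally. We then set

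$$\sigma=(q_+-q_-)\,|\nabla z|^{-1}\,\mathcal H^1|_\Gamma,\qquad|\sigma|=\sigma(\bar\omega).$$

**Lemma 2.1.** *Let $z$ be regular.*

(i) *Let $z_n\to z$ in $W$ and $\varepsilon_n\downarrow0$. Let $a_n\to a$ and $b_n\to b$ uniformly on $\bar\omega$, with $a,b$ continuous. Then, weakly on $\bar\omega$,*
$$\varepsilon_n^{-1}1_{\{\varepsilon_na_n\le z_n\le\varepsilon_nb_n\}}\,\mathrm dx\ \to\ (b-a)^+|\nabla z|^{-1}\mathcal H^1|_\Gamma .$$

(ii) *There is $L_0$ such that $|\{x\in\omega:|\tilde z|\le t\}|\le L_0t$ for all $t>0$ and all $\tilde z$ near $z$ in $W$.*

*Proof.* Near a point of $\Gamma$, rotate the coordinates so that $\partial_1z\ge c>0$. On lines parallel to the first axis, $\tilde z$ has slope at least $c/2$, which gives (ii). On these lines $z_n$ has slope $\partial_1z+o(1)$. The layer therefore meets such a line in a set of length $\varepsilon_n((b-a)^+/\partial_1z+o(1))$, at distance $o(1)$ from $\Gamma$. Fubini's theorem and a partition of unity give (i). The finitely many points of $\Gamma\cap\partial\omega$ do not contribute. ∎

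Let $\mathcal R\subset Y$ be the open set of data for which $z_0$ is regular. For $d\in\mathcal R$, the symbols $\Gamma$ and $\sigma$ refer to $z_0$, and we put

$$T=T[\sigma],\qquad D_0=T(1+T)^{-1}.$$

By (i) and a diagonal argument, $\sigma$ depends continuously on $d$. The next lemma is a special case of the results in [4, 22].

**Lemma 2.2.** *On every finite dimensional affine subspace of $Y$, the map $d\mapsto u_0\in L^2$ is differentiable at the points of $\mathcal R$, with derivative $D_0$.*

*Proof.* Since the map is Lipschitz, it suffices to consider the data $d+\varepsilon\phi$. Along a subsequence, the difference quotients of $r_0$ converge weakly to some $\dot r$. Those of $z_0$ then converge uniformly to $S\dot r$. By Lemma 2.1(i), those of $q_0$ converge weakly to the measure $(S\dot r)\sigma$. Hence those of $u_0$ converge in norm to $T\dot r$, and $\dot r+T\dot r=\phi$. ∎

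The quantity of interest is $I(q,u)=(w,u)+(\varphi,q)$ with $w\in L^2(\Omega)$ and $\varphi\in C(\bar\omega)$. We put $\ell=Sw+\varphi$. For $\alpha>0$, the auxiliary problem [21, (4.23), (4.24)] reads

$$\text{Minimize }\ (w,v)+(\varphi,p)+\tfrac12\|v\|^2+\tfrac\alpha2\|p\|^2,\qquad v=Sp,\quad p=0\text{ on the active set}. \tag{2.2}$$

Here we use strict complementarity, which holds for $d\in\mathcal R$ and small $\alpha$.

Let $\sigma_\alpha$ be $\alpha^{-1}$ times Lebesgue measure on the inactive set. On that set $\alpha p+Sv+\ell=0$. Solving for the dual state $v_\alpha$ and using Lemma 2.1(i), we obtain

$$v_\alpha=-(1+T[\sigma_\alpha])^{-1}S(\ell\sigma_\alpha)\ \longrightarrow\ v_0:=-(1+T)^{-1}S(\ell\sigma)\qquad(\alpha\to0). \tag{2.3}$$

We say that $I$ *detects* $\Gamma$ if $\ell$ does not vanish identically on $\Gamma$.

*Assumption 1.* The law $\mathbb P$ of $d$ is a Borel probability on $Y$ with $\mathbb P(\mathcal R)=1$. There is a dense subspace $Y_0\subset Y$ such that, for every finite dimensional $U\subset Y_0$, the conditional laws of $d$ on the cosets of $U$ are absolutely continuous.

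*Remark 2.1.* Take $d=\bar d+\sum_j\xi_j\phi_j$, where $\bar d\in\mathcal R$, the $\phi_j$ have dense span, and the $\xi_j$ are independent with densities. Assumption 1 holds if $\sum_j\|\xi_j\phi_j\|_Y$ is bounded by a sufficiently small constant. The $\phi_j$ may be polynomials, and the amplitudes may decay arbitrarily fast. Under Assumption 1, every closed affine hyperplane of $L^2$ is a null set.

## 3. Finite element discretization

*Assumption 2.* We are given a sequence of conforming, shape regular, quasi-uniform triangulations of $\Omega$ that resolve $\omega$, with $h\to0$. The parameters $\alpha=\alpha_h\ge0$ tend to zero.

States are continuous and cellwise linear, and controls are cellwise constant. Let $S_h$ be the discrete solution operator. The letter $K$ always denotes a cell in $\bar\omega$, and $x_K$ is its barycenter. Define $g_K$ by $(g_K,r)=(S_hr)(x_K)$, so that $S_h1_K=|K|g_K$.

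The Ritz projection is uniformly stable in $W_0^{1,p}$ for $2\le p\le\infty$ [19]. This yields

$$\|S-S_h\|_{\mathcal L(Y,W)}\to0,\qquad\max_K\|g_K-g_{x_K}\|_Y\to0. \tag{3.1}$$

The first statement follows by interpolation. The second follows by duality, since $S$ maps $L^{s/(s-1)}$ compactly into $W_0^{1,p}\subset C(\bar\Omega)$ for some $p>2$.

Let $(q_h,u_h)$ solve the discrete problem. The state is unique also for $\alpha=0$. Put $r_h=d-u_h$ and $z_h=S_hr_h$. The value $q_K$ of the control on $K$ is related to $z_h(x_K)$ by (2.1). For two data $d,\tilde d$ we have

$$(r_h-\tilde r_h,d-\tilde d)=\|r_h-\tilde r_h\|^2+\sum_K|K|\,(z_h-\tilde z_h)(x_K)\,(q_K-\tilde q_K), \tag{3.2}$$

and every term of the sum is nonnegative. So $u_h$ and $r_h$ are nonexpansive in $d$. By (3.1) and the compactness argument of section 2, $u_h\to u_0$ in $Y$ and $z_h\to z_0$ in $W$, uniformly on compact sets of data.

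The discrete multiplier vanishes exactly on the cells of

$$F_h=\{K:\alpha q_-\le z_h(x_K)\le\alpha q_+\},\qquad\text{and we put}\quad X_h=\{x_K:K\in F_h\}.$$

Define $B_h:\mathbb R^{F_h}\to L^2$ by $B_hc=\sum c_Kg_K$, and let $\Lambda_h=\operatorname{diag}(\alpha/|K|)_{K\in F_h}$. With $\dagger$ denoting the pseudoinverse, set

$$D_h=B_h(\Lambda_h+B_h^*B_h)^\dagger B_h^* .$$

For $\alpha=0$ this is the orthogonal projection onto the range of $B_h$. For $\alpha>0$ it equals $T_h(1+T_h)^{-1}$, where $T_h=\alpha^{-1}\sum_{K\in F_h}|K|\,g_K\otimes g_K$.

**Lemma 3.1.** *Let $h$ be small. For $d$ outside finitely many closed affine hyperplanes of $L^2$, some optimal control satisfies $q_-<q_K<q_+$ for all $K\in F_h$. Near such $d$ the state $u_h$ is an affine function of the data, with derivative $D_h$.*

*Proof.* Choose an optimal control for which $F'=\{K:q_-<q_K<q_+\}\subset F_h$ is maximal. Let $D'$ be the operator $D_h$ formed with $F'$, and let $b=\sum_{K\notin F'}|K|q_Kg_K$. The optimality conditions on $F'$ give $r_h=(1-D')(d-b)$. A cell $K\in F_h\setminus F'$ therefore satisfies

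$$(d-b,(1-D')g_K)=\alpha q_\pm .$$

We claim that $(1-D')g_K\ne0$. For $\alpha>0$, the operator $1-D'$ is invertible and $g_K\neq0$. For $\alpha=0$, we could otherwise move $q_K$ off its bound and compensate on $F'$, contradicting maximality. So $d$ lies on one of finitely many hyperplanes.

If $F'=F_h$, add $(\Lambda_h+B_h^*B_h)^\dagger B_h^*\delta d$ to the vector $(|K|q_K)_{K\in F_h}$. For small $\delta d$, the result satisfies the optimality conditions for $d+\delta d$. ∎

Almost surely, then, the discrete auxiliary problem [21, (4.34), (4.35)] is (2.2) with $S_h$ in place of $S$ and with $p$ cellwise constant and supported on $F_h$. Its state is

$$v_h=-B_h(\Lambda_h+B_h^*B_h)^\dagger\ell^h,\qquad\ell^h_K=(w,g_K)+|K|^{-1}\int_K\varphi\,\mathrm dx. \tag{3.3}$$

We use (3.3) as the definition of $v_h$ for $\alpha=0$. For $\alpha>0$ it is equivalent to

$$v_h=-(1+T_h)^{-1}\,\alpha^{-1}\sum_{K\in F_h}|K|\,\ell_K^h\,g_K. \tag{3.4}$$

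## 4. Asymptotic behavior of the dual problem

Assumptions 1 and 2 hold throughout this section. We first treat $\alpha\gg h^2$. The estimates obtained there also control the inactive cells for smaller $\alpha$, and this allows us to identify their limit law.

### 4.1. Convergence above the threshold

In this subsection $\alpha/h^2\to\infty$. Fix positive sequences $\kappa_h,N_h,\gamma_h$ with

$$\frac{\kappa_h}{h^2N_h}\to0,\qquad\frac{\kappa_h^2\gamma_h}{h^4}\to0. \tag{4.1}$$

We call $\zeta\in W$ *sparse* if the set $\{x_K:|\zeta(x_K)|\le\kappa_h\}$ has at most $N_h$ points, with mutual distances at least $\gamma_h$. We also put

$$\sigma_h[\zeta]=\alpha^{-1}\sum_{K:\ \alpha q_-\le\zeta(x_K)\le\alpha q_+}|K|\,\delta_{x_K}.$$

Choose $\psi_0,\psi_1,\psi_2\in C_c^\infty(\Omega)$ such that $a_\theta:=S(\theta\cdot\psi)$ equals $\theta_0+\theta_1x_1+\theta_2x_2$ on $\bar\omega$ for all $\theta\in\mathbb R^3$. Let $\mathbb B_\rho\subset\mathbb R^3$ be the ball of radius $\rho$ about the origin. The first lemma treats functions that move almost like $a_\theta$.

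**Lemma 4.1.** *Let $z_*$ be regular with measure $\sigma_*$, let $\mathcal N$ be a weak neighborhood of $\sigma_*$, and let $\eta>0$. For all sufficiently small $\varepsilon>0$, all $\rho\le\varepsilon$, and $h\le h_0(\varepsilon,\rho)$, the following holds. Suppose that $Z:\mathbb R^3\to W$ satisfies $\|Z(0)-z_*\|_W\le\varepsilon$ and that $\theta\mapsto Z(\theta)-a_\theta$ is $\varepsilon$-Lipschitz. Then $Z(\theta)$ is sparse and $\sigma_h[Z(\theta)]\in\mathcal N$ for all $\theta\in\mathbb B_\rho$ outside a set of measure $\eta|\mathbb B_\rho|$.*

*Proof.* Put $z^0=Z(0)$, and let $\Pr$ be the uniform probability on $\mathbb B_\rho$. For distinct $x,x'\in\bar\omega$, the map $\theta\mapsto(a_\theta(x),a_\theta(x'))$ has Jacobian at least $|x-x'|$. It has a linear right inverse $R$ with

$$|R(b,b')|\le C\big(|b|+|b-b'|/|x-x'|\big).$$

For $x\in K$ and $x'\in K'$ define

$$\Theta(\theta)=\theta+R\big(Z(\theta)(x_K)-(z^0+a_\theta)(x),\ Z(\theta)(x_{K'})-(z^0+a_\theta)(x')\big).$$

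Then

$$Z(\theta)(x_K)=(z^0+a_{\Theta(\theta)})(x),\qquad Z(\theta)(x_{K'})=(z^0+a_{\Theta(\theta)})(x'). \tag{4.2}$$

We use this in two cases.

(A) If $x=x_K$ and $x'=x_{K'}$, then $\Theta(0)=0$. Moreover $\operatorname{Lip}(\Theta-\mathrm{id})\le C\varepsilon$, because the norm of $W$ controls difference quotients.

(B) If $|x_K-x_{K'}|\ge\gamma$ for a fixed $\gamma>0$, then $|\Theta(0)|\le Ch/\gamma$ and $\operatorname{Lip}(\Theta-\mathrm{id})\le C\varepsilon+Ch/\gamma$.

In both cases, for small $h$, the map $\Theta$ is a bi-Lipschitz bijection with Jacobian $1+O(\varepsilon)$, and $\mathbb B_{(1-C\varepsilon)\rho}\subset\Theta(\mathbb B_\rho)\subset\mathbb B_{(1+C\varepsilon)\rho}$. For a single cell, the same is achieved by changing only $\theta_0$.

Case (A) gives, for $t>0$ and $K\neq K'$,

$$\Pr(|Z(x_K)|\le t)\le C_\rho t,\qquad\Pr(|Z(x_K)|\le t,\ |Z(x_{K'})|\le t)\le\frac{C_\rho t^2}{|x_K-x_{K'}|}. \tag{4.3}$$

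By shape regularity, the sum of $|K||K'|/|x_K-x_{K'}|$ over the pairs with $0<|x_K-x_{K'}|<\gamma$ is at most $C\gamma$. Hence the mean number of barycenters with $|Z|\le\kappa_h$ is at most $C_\rho\kappa_h/h^2$. The mean number of pairs of them closer than $\gamma_h$ is at most $C_\rho\kappa_h^2\gamma_h/h^4$. By (4.1), $Z(\theta)$ is sparse with probability tending to one.

Now let $f\ge0$ be continuous and set

$$\Sigma(\theta)=\alpha^{-1}\int_\omega f\,1_{\{\alpha q_-\le z^0+a_\theta\le\alpha q_+\}}\,\mathrm dx .$$

By Lemma 2.1(i), $|\Sigma-\sigma_*(f)|\le\vartheta(\varepsilon)$ on $\mathbb B_{2\rho}$ for small $h$, where $\vartheta(\varepsilon)\to0$ as $\varepsilon\to0$. Integrate the single-cell change of variables over $x\in K$ and sum over $K$. This shows that the mean of $\sigma_h[Z](f)$ is at least

$$(1-C\varepsilon)(\sigma_*(f)-\vartheta(\varepsilon))-o(1).$$

We split the second moment into three parts. By (B) and (4.2), pairs at distance at least $\gamma$ contribute at most $(1+C\varepsilon)(\sigma_*(f)+\vartheta(\varepsilon))^2+o(1)$. By (4.3), the other pairs of distinct cells contribute at most $C_\rho\gamma$, and the diagonal at most $C_\rho h^2/\alpha$. Therefore the mean of $(\sigma_h[Z](f)-\sigma_*(f))^2$ is at most

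$$C(\varepsilon+\vartheta(\varepsilon))+C_\rho(\gamma+h^2/\alpha)+o(1).$$

Take $\varepsilon$ small, then $\gamma$ small depending on $\rho$, and then $h$ small. Chebyshev's inequality for finitely many $f$ gives the assertion. ∎

The lemma does not apply directly to $z_h$ as a function of $d$, because the cells that switch act back on $z_h$. We remove most of this feedback by using finitely many components of $r_h$ as coordinates.

**Proposition 4.2.** *If $\alpha/h^2\to\infty$, then $\sigma_h[z_h]\to\sigma$ weakly in probability, and $z_h$ is sparse with probability tending to one.*

*Proof.* Fix $f\in C(\bar\omega)$ and $\eta_0,\eta>0$. Let $\mathcal E_h$ be the set of $d\in\mathcal R$ for which $|\sigma_h[z_h](f)-\sigma(f)|>\eta_0$ or $z_h$ is not sparse.

For each $d_*\in\mathcal R$ we construct an open neighborhood $O\subset\mathcal R$ and a finite dimensional space $U\subset Y_0$ with the following property. For every $d\in O$ outside the countably many hyperplanes of Lemma 3.1, there is a convex body $C_d\subset U$ with $0$ in its interior such that

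$$\limsup_{\rho\to0}\ \limsup_{h\to0}\ \frac{|\mathcal E_h\cap(d+\rho C_d)|}{|\rho C_d|}\le6\eta. \tag{4.4}$$

This suffices. Consider a coset of $U$ that lies in none of the hyperplanes. By Lebesgue's differentiation theorem, every weak* limit point of $1_{\mathcal E_h}$ on it is at most $6\eta$ almost everywhere in $O$. Assumption 1 and Fatou's lemma give $\limsup\mathbb P(\mathcal E_h\cap O')\le6\eta\,\mathbb P(O')$ for all Borel sets $O'\subset O$. Countably many sets $O$ cover $\mathcal R$, and $\eta$ is arbitrary.

*Step 1: choice of $O$ and $U$.* Let $z_*,\sigma_*$ belong to $d_*$. Choose an open neighborhood $\mathcal N$ of $\sigma_*$ such that all $\nu,\nu'\in\mathcal N$ satisfy

$$|\nu(f)-\nu'(f)|\le\eta_0,\qquad\|T[\nu]-T[\nu']\|_1\le\eta,\qquad\nu(\bar\omega)\le|\sigma_*|+1.$$

Take $\varepsilon$ from Lemma 4.1, so small that Lemma 2.1(ii) holds within distance $\varepsilon$ of $z_*$. Choose $O$ such that $\sigma\in\mathcal N$ and $\|z_0-z_*\|_W\le\varepsilon/4$ on $O$.

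Below, a large $L$ and then a small $\varepsilon_1$ will be fixed. The constants $c,C$ do not depend on $L,\varepsilon_1,U,\rho,h$. Choose $U\subset Y_0$ such that its $L^2$-orthogonal projection $\pi$ satisfies

$$\|(1-\pi)g\|_Y\le\varepsilon_1\qquad\text{for all }g\in\{g_x:x\in\bar\omega\}\cup\{\psi_0,\psi_1,\psi_2\}.$$

This set is compact in $Y$. So the piecewise constants on a fine grid have the property with $\varepsilon_1/2$, and we perturb a basis of that space into $Y_0$.

Put $\hat\psi_i=\pi\psi_i$. For small $h$, (3.1) gives $\|(1-\pi)g_K\|_Y\le2\varepsilon_1$ and $\|S_h\hat\psi_i-S\psi_i\|_W\le C\varepsilon_1$. In particular $S_h\hat\psi_0\ge1/2$ on $\bar\omega$. Define the cylinder

$$\mathcal C=\{\tau'+\theta\cdot\hat\psi:\ |\theta|\le1,\ \tau'\in U,\ \tau'\perp\hat\psi_0,\hat\psi_1,\hat\psi_2,\ \|\tau'\|\le1\}.$$

*Step 2: new coordinates.* Fix $d$ as above. From now on $\rho$ is small, and $h$ is small depending on $\rho$. For $t\in U$ put

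$$\tau_h(t)=\pi\big(r_h(d+t)-r_0(d)\big).$$

Since $\alpha>0$, the datum is a Lipschitz function of $r_h$. By (3.2), $\tau_h$ is therefore strongly monotone, and so it is a bi-Lipschitz bijection of $U$. Let $t_h$ be its inverse.

Put $A=(\pi(1+T)^{-1}|_U)^{-1}$, so that $1\le A\le1+\|T\|\le C$. The maps $\tau_h$ converge locally uniformly, and by Lemma 2.2 the limit has the form $A^{-1}t+o(\|t\|)$. Hence, for any fixed $c'>0$ and all $\tau\in7\rho\mathcal C$, we have $(\tau_h(t)-\tau,t-A\tau)>0$ on the sphere $\|t-A\tau\|=c'\rho$. Monotonicity forces $t_h(\tau)$ to lie inside this sphere. Thus

$$\limsup_{h\to0}\ \sup_{\tau\in7\rho\mathcal C}\|t_h(\tau)-A\tau\|=o(\rho). \tag{4.5}$$

Write $q(\tau),r(\tau),z(\tau)$ for the discrete solution with datum $d+t_h(\tau)$. For $\tau\in7\rho\mathcal C$ this datum lies in $O$, and $\|z(\tau)-z_*\|_W\le\varepsilon/2$.

For two points $\tau,\tilde\tau$, abbreviate $q=q(\tau)$, $\tilde q=q(\tilde\tau)$, and so on. Then $\pi(r-\tilde r)=\tau-\tilde\tau$ and $(1-\pi)(r-\tilde r)=-(1-\pi)S_h(q-\tilde q)$. Consequently

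$$z-\tilde z=S_h(\tau-\tilde\tau)+e,\qquad\|e\|_W\le C\varepsilon_1\|q-\tilde q\|_{L^1},\qquad|e(x_K)|\le C\varepsilon_1\|r-\tilde r\|. \tag{4.6}$$

The left-hand side of (3.2) equals $(\tau-\tilde\tau,t_h(\tau)-t_h(\tilde\tau))$.

*Step 3: most points are good.* Call $\tau\in\rho\mathcal C$ *good* if

$$\sum_{K:\ |z(\tau)(x_K)|\le b}|K|\le Lb\qquad\text{for all }b\ge\bar q\alpha. \tag{4.7}$$

For $b\ge\rho$ this follows from Lemma 2.1(ii) once $L\ge2L_0$. Suppose that it fails for some $b<\rho$, and put $\tau^\pm=\tau\pm6b\hat\psi_0\in7\rho\mathcal C$. The function $\chi=(t_h(\cdot),\hat\psi_0)$ is nondecreasing in the direction $\hat\psi_0$. We claim that

$$\chi(\tau^+)-\chi(\tau^-)\ge cLb,\qquad\text{provided }L\varepsilon_1^2\le1. \tag{4.8}$$

Apply (4.6) to the pairs $(\tau^\pm,\tau)$. Suppose first that both remainders satisfy $|e(x_K)|\le b$ for all $K$. On the cells counted in (4.7) we then have $\pm z(\tau^\pm)(x_K)\ge b$, and hence $q_K(\tau^\pm)=q_\pm$. By (3.2),

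$$12b\,(\chi(\tau^+)-\chi(\tau^-))\ge2b\,(q_+-q_-)\,Lb.$$

Otherwise $\|r(\tau^\pm)-r(\tau)\|\ge b/(C\varepsilon_1)$ for one of the signs. Then (3.2) and the monotonicity of $\chi$ give

$$6b\,(\chi(\tau^+)-\chi(\tau^-))\ge b^2/(C\varepsilon_1)^2.$$

This proves (4.8).

By (4.5), $\chi$ increases by at most $C\rho$ along any segment of $7\rho\mathcal C$ parallel to $\hat\psi_0$. By (4.8) and Vitali's covering lemma, the bad points on such a segment have length at most $C\rho/L$. We fix $L$ so large that the bad points have relative measure at most $\eta$ in every slice $\{\tau'+\theta\cdot\hat\psi:\theta\in\mathbb B_\rho\}$ of $\rho\mathcal C$.

*Step 4: Lipschitz extension.* Let $\tau,\tilde\tau$ be good points of one slice, and put $\Delta=\|z-\tilde z\|_W$. The controls can differ only on cells with $|z(x_K)|\le\bar q\alpha+\Delta$. By (4.7),

$$\|q-\tilde q\|_{L^1}\le L(\bar q\alpha+\Delta)\min(\Delta/\alpha,\ q_+-q_-)\le CL\Delta .$$

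If $\varepsilon_1L$ is small, (4.6) now gives $\Delta\le C|\theta-\tilde\theta|$. It also shows that $\theta\mapsto z(\tau'+\theta\cdot\hat\psi)-a_\theta$ is $C\varepsilon_1L$-Lipschitz on the good points.

A Lipschitz map from a subset of $\mathbb R^3$ into a Banach space extends to $\mathbb R^3$, with the Lipschitz constant multiplied by an absolute factor [14]. We fix $\varepsilon_1$ so small that the extension, after adding $a_\theta$, satisfies the hypotheses of Lemma 4.1. That lemma and Step 3 show that the set

$$\mathcal G=\{\tau\in\rho\mathcal C:\ z(\tau)\text{ is sparse and }\sigma_h[z(\tau)]\in\mathcal N\}$$

has relative measure at least $1-2\eta$ in every slice, and hence in $\rho\mathcal C$.

*Step 5: return to the data.* By Lemma 3.1, $\tau_h'=\pi(1+T_h)^{-1}|_U$ almost everywhere. The Schur complement formula gives

$$\det t_h'=\frac{\det(1+T_h)}{\det(1+(1-\pi)T_h(1-\pi))}.$$

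The same formula holds for $\det A$, with $T$ in place of $T_h$.

On nonnegative trace class operators, $\log\det(1+\cdot)$ is 1-Lipschitz in the trace norm, as one sees by differentiating along a segment. On $\mathcal G$ we have $\|T_h-T\|_1\le2\eta$, by (3.1) and the choice of $\mathcal N$. Hence $\det t_h'\ge e^{-4\eta}\det A$ on $\mathcal G$, and

$$|t_h(\mathcal G)|\ge(1-6\eta)\,|\rho A\mathcal C|.$$

The set $d+t_h(\mathcal G)$ is disjoint from $\mathcal E_h$. By (4.5) it lies within $o(\rho)$ of $d+\rho A\mathcal C$. This proves (4.4) with $C_d=A\mathcal C$. ∎

**Theorem 4.3.** *Under Assumptions 1 and 2, if $\alpha/h^2\to\infty$, then $\|v_h-v_\alpha\|\to0$ in probability.*

*Proof.* By Proposition 4.2 and (3.1), we have in probability $T_h\to T$, and $\alpha^{-1}\sum_{K\in F_h}|K|\ell_K^hg_K\to S(\ell\sigma)$. So (3.4) converges to $v_0$, and the assertion follows from (2.3). ∎

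### 4.2. Failure of convergence at and below the threshold

Let $\mathcal X$ be the space of finite subsets of $\bar\omega$. Two sets are close if they have the same cardinality and their points can be matched closely. The sets with at most $N$ points and mutual distances at least $1/N$ form a compact subset $\mathcal X_N$.

**Lemma 4.4.** *If $\alpha/h^2$ is bounded, then $\lim_{N\to\infty}\limsup_{h\to0}\mathbb P(X_h\notin\mathcal X_N)=0$.*

*Proof.* Let $M=M_h\to\infty$ with $\beta:=Mh^2\to0$. Then $\beta\ge\alpha$ for small $h$. Let $\hat q,\hat u,\hat z$ be the discrete solution with parameter $\beta$. We apply Proposition 4.2 to it twice, with

$$(\kappa_h,N_h,\gamma_h)=(\bar qMh^2,\,M^2,\,M^{-3})\qquad\text{and}\qquad(\kappa_h,N_h,\gamma_h)=(M^3h^2,\,M^4,\,M^{-7}).$$

Both choices satisfy (4.1). So $\hat z$ is sparse in both senses with probability tending to one, and we work on this event.

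Let $\check q$ be a control obtained from the values $\hat z(x_K)$ by (2.1) with parameter $\alpha$. It differs from $\hat q$ only where $|\hat z(x_K)|\le\bar q\beta$, hence on at most $M^2$ cells. Monotonicity on each cell gives

$$0\le(q_h-\check q,\ z_h-\hat z)=-\big(u_h-\hat u+S_h(\hat q-\check q),\ u_h-\hat u\big).$$

Therefore $\|u_h-\hat u\|\le\|S_h(\hat q-\check q)\|\le CM^2h^2$, and $|(z_h-\hat z)(x_K)|\le CM^2h^2$ for all $K$.

It follows that $|\hat z(x_K)|\le M^3h^2$ for all $K\in F_h$. So $X_h$ has at most $M^4$ points, with mutual distances at least $M^{-7}$. Since $M$ may grow arbitrarily slowly, the assertion follows. ∎

**Theorem 4.5.** *Under Assumptions 1 and 2, let $\alpha/h^2$ be bounded. Then the number of cells in $F_h$ is bounded in probability, and*

$$\lim_{c\downarrow0}\ \limsup_{h\to0}\ \mathbb P\big(\|v_h-v_\alpha\|\le c\ \text{ and }I\text{ detects }\Gamma\big)=0 .$$

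*Consequently, if $I$ detects $\Gamma$ with positive probability and $\alpha_h\to0$ is arbitrary, then $\|v_h-v_\alpha\|\to0$ in probability if and only if $\alpha/h^2\to\infty$.*

*Proof.* The first statement is contained in Lemma 4.4.

By (2.3), $v_0=S(p_0\sigma)$ with $p_0=-\ell-Sv_0$. Suppose that $v_0$ is a finite linear combination of Green functions. Applying $-\Delta$ shows that $p_0\sigma$ is atomic, hence zero. Then $v_0=0$ and $\ell=0$ on $\Gamma$. So if $I$ detects $\Gamma$, continuity and compactness give

$$c_N(d):=\min_{X\in\mathcal X_N}\operatorname{dist}\big(v_0,\operatorname{span}\{g_x:x\in X\}\big)>0 .$$

The Gram matrices of these spanning sets are uniformly invertible on $\mathcal X_N$, and $v_h\in\operatorname{span}\{g_K:K\in F_h\}$. By (3.1) and (2.3), $\|v_h-v_\alpha\|\ge c_N(d)-o(1)$ whenever $X_h\in\mathcal X_N$. Let $h\to0$, then $c\to0$, and then $N\to\infty$.

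The last statement follows from Theorem 4.3 by passing to subsequences. ∎

### 4.3. The limit law

Let $\lambda\ge0$. For $X=\{x_1,\dots,x_m\}\in\mathcal X$ put $B_Xc=\sum c_ig_{x_i}$ and

$$k_X=B_X^*B_X=\big((g_{x_i},g_{x_j})\big)_{i,j},\qquad D_X=B_X(\lambda+k_X)^{-1}B_X^*,\qquad v_X=-B_X(\lambda+k_X)^{-1}(\ell(x_i))_i .$$

Let $\sigma^{\mathcal X}$ be the image of $\sum_{m\ge0}\sigma^{\otimes m}/m!$ on $\mathcal X$. We use the standard expansions [20]

$$\det(1+G)=\sum_{m\ge0}\operatorname{tr}\wedge^mG,\qquad\det(1+T[f\sigma])=\int\det k_X\prod_{x\in X}f(x)\,\mathrm d\sigma^{\mathcal X}, \tag{4.9}$$

valid for trace class $G$ and bounded $f$.

**Theorem 4.6.** *Under Assumptions 1 and 2, let $\max_K|\alpha/|K|-\lambda|\to0$ for some $\lambda\in[0,\infty)$. Then $(d,X_h,v_h)$ converges in law on $Y\times\mathcal X\times L^2$ to $(d,X,v_X)$. The conditional law of $X$ given $d$ is*

$$\frac{e^{-\lambda|\sigma|}}{\det(1+T)}\ \det(\lambda+k_X)\ \mathrm d\sigma^{\mathcal X}(X). \tag{4.10}$$

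*In particular,*

$$\mathbb E[t^{\#X}\mid d]=e^{\lambda|\sigma|(t-1)}\,\frac{\det(1+tT)}{\det(1+T)} .$$

*Proof.* By Lemma 4.4, every subsequence has a further subsequence along which $(d,X_h)$ converges in law to some $(d,X)$. By (3.1), $D_h-D_{X_h}$ and $v_h-v_{X_h}$ tend to zero in norm, uniformly on the event $X_h\in\mathcal X_N$. Since $D_X$ and $v_X$ are continuous in $X$, it remains to identify the law of $X$.

*Step 1: minors.* Let $a_1,\dots,a_m\in Y_0$ be linearly independent, and let $b_1,\dots,b_m\in L^2$. The maps

$$\mathbb R^m\ni t\mapsto\Big(\big(u_h(d+\textstyle\sum_it_ia_i),\,b_j\big)\Big)_{j=1}^m$$

are uniformly Lipschitz and converge locally uniformly. Under these conditions the Jacobian determinants converge weak* in $L^\infty$ to that of the limit [7, section 8.2.4]. Lemmas 2.2 and 3.1 identify the derivatives. Integrating against the conditional densities of Assumption 1, we find

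$$\mathbb E\big[\xi(d)\det\big((D_Xa_i,b_j)\big)\big]=\lim_{h\to0}\mathbb E\big[\xi(d)\det\big((D_ha_i,b_j)\big)\big]=\mathbb E\big[\xi(d)\det\big((D_0a_i,b_j)\big)\big]$$

for every bounded continuous $\xi$. All three operators lie between $0$ and $1$. By density and separability, for almost every $d$,

$$\mathbb E[\wedge^mD_X\mid d]=\wedge^mD_0\qquad\text{for all }m. \tag{4.11}$$

Fix such a $d$. The operators in (4.11) are nonnegative, so monotone convergence gives

$$\mathbb E\big[\|\wedge^mD_X\|_1\mid d\big]=\operatorname{tr}\wedge^mD_0\le(\operatorname{tr}D_0)^m/m!\,.$$

For any bounded operator $\mathcal M$ we may therefore multiply (4.11) by $\wedge^m\mathcal M$, take traces, and sum over $m$. This yields

$$\mathbb E[\det(1+\mathcal MD_X)\mid d]=\det(1+\mathcal MD_0). \tag{4.12}$$

*Step 2: multipliers.* For $f\in C_c^\infty(\Omega)$, the operator $r\mapsto-\Delta(fSr)$ is bounded on $L^2$. Its adjoint $\mathcal M$ satisfies $\mathcal Mg_x=f(x)g_x$. Hence the right-hand side of (4.12) equals $\det(1+T[(1+f)\sigma])/\det(1+T)$. On the left-hand side,

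$$\det(1+\mathcal MD_X)=\frac{\det\big(\lambda+\operatorname{diag}(1+f(x_i))\,k_X\big)}{\det(\lambda+k_X)}=\sum_{X'\subset X}\frac{\lambda^{\#(X\setminus X')}\det k_{X'}}{\det(\lambda+k_X)}\prod_{x\in X'}(1+f(x)).$$

By (4.9), both sides of (4.12) are thus integrals of $\prod(1+f)$ against probability measures on $\mathcal X$. These integrals determine the Laplace functional, so the two measures coincide. We divide both measures by the positive function $\det k_{X'}$ and obtain, for measurable $H\ge0$,

$$\mathbb E\Big[\frac{\sum_{X'\subset X}\lambda^{\#(X\setminus X')}H(X')}{\det(\lambda+k_X)}\ \Big|\ d\Big]=\frac1{\det(1+T)}\int H\,\mathrm d\sigma^{\mathcal X}.$$

This extends to all $H\in L^1(\sigma^{\mathcal X})$.

*Step 3: inversion.* Take $H(X')=\prod_{x\in X'}(\phi(x)-\lambda)$ with $\phi$ bounded. Then

$$\mathbb E\Big[\frac{\prod_{x\in X}\phi(x)}{\det(\lambda+k_X)}\ \Big|\ d\Big]=\frac{e^{\sigma(\phi)-\lambda|\sigma|}}{\det(1+T)}=\frac{e^{-\lambda|\sigma|}}{\det(1+T)}\int\prod_{x\in X}\phi(x)\,\mathrm d\sigma^{\mathcal X}.$$

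Again the two finite measures on $\mathcal X$ coincide, which proves (4.10).

Finally, $\det(\lambda+k_X)=\sum_{X'\subset X}\lambda^{\#(X\setminus X')}\det k_{X'}$. So (4.10) is the law of the union of two independent sets. One is a Poisson process with intensity $\lambda\sigma$. The other has the law (4.10) with $\lambda=0$, which is a determinantal process; see [13]. The generating function follows from (4.9). ∎

*Remark 4.1.* The case $\lambda=0$ covers all meshes of Assumption 2 when $\alpha=o(h^2)$, including $\alpha=0$. If $\Gamma$ is nonempty, of the order of $h^{-1}$ cells lie along it. Yet the number of inactive cells converges in law to a sum of Bernoulli variables, independent given $d$, whose means are the eigenvalues of $D_0$.

*Remark 4.2.* Let $\varphi=0$. Then $v_X=-D_Xw$, and (4.11) gives $\mathbb E[v_X\mid d]=v_0$. For $\lambda=0$ the operator $D_X$ is a projection, and therefore

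$$\mathbb E\big[\|v_X-v_0\|^2\mid d\big]=(w,T(1+T)^{-2}w).$$

The limit is thus correct on average, with a variance that refinement does not remove.

*Remark 4.3.* Let $w=0$. If $F_h$ is empty, the discrete dual control, state, and adjoint state all vanish. The estimator $\eta_{\rm QI}$ of [21] then gives zero weight to the residuals of the state and adjoint equations. Under the hypotheses of Theorem 4.6, this event has limiting probability $\mathbb E[e^{-\lambda|\sigma|}/\det(1+T)]>0$. Our theorems concern these weights. We do not determine the effectivity index of the full estimator.

## 5. A modified dual problem and an example

The failure in Theorem 4.5 can be avoided without changing the primal computation. Given the computed $z_h$ and a number $\beta>0$, define $v_h^\beta$ by (3.3) with $\alpha$ replaced by $\beta$ and with $F_h$ replaced by $\{K:\beta q_-\le z_h(x_K)\le\beta q_+\}$.

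**Proposition 5.1.** *Under Assumption 2, let $\beta\to0$ and $\beta/h\to\infty$. Then $\|v_h^\beta-v_\alpha\|\to0$ for every $d\in\mathcal R$.*

*Proof.* For $x\in K$ we have $z_h(x_K)=z_h(x)+o(\beta)$. By Lemma 2.1(i), $\beta^{-1}$ times Lebesgue measure on the selected cells converges weakly to $\sigma$. The assertion follows from (3.4), (3.1), and (2.3). ∎

With $\beta=\alpha$, the proposition shows that the unmodified problem converges for every regular datum if $\alpha/h\to\infty$. The following example shows that some randomization is needed in Theorem 4.3.

*Example.* Let $\Omega=(-1,1)^2$, $\omega=(-\frac12,\frac12)^2$, and $q_\pm=\pm1$. Take meshes that are symmetric about the line $x_1=0$ and resolve it. Let $\chi\in C_c^\infty(\Omega)$ be even in $x_1$ and equal to one near $\bar\omega$, and put

$$d=S(1_\omega\operatorname{sign}x_1)-\Delta(x_1\chi).$$

Then $z_0=x_1\chi$, so $d\in\mathcal R$.

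By uniqueness, $u_h$ and $z_h$ are odd in $x_1$. For small $h$ we have $\partial_1z_h\ge\frac12$ on $\omega$, and therefore $|z_h(x_K)|\ge ch$ for all $K$. Hence $F_h=\emptyset$ and $v_h=0$ whenever $\alpha<ch$, although $v_0\ne0$ if $I$ detects $\Gamma$.

For this datum the threshold lies at $\alpha\sim h$. Any perturbation as in Remark 2.1, however small, moves it to $\alpha\sim h^2$ in the sense of convergence in probability.
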